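# Near Neighbors and Noise Variance Estimation: How Smooth Must the Input Density Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the variance of additive i.i.d. noise with bounded fourth moment can be estimated from $M$ samples. The regression function has Hölder smoothness $s>1$. The inputs have an unknown density on $[0,1]^n$, $n>4s$, bounded away from zero and of Hölder smoothness $\beta$. We prove that the rate $M^{-4s/(n+4s)}$ associated with a known density is attainable if and only if $\beta\ge (s-1)(n-4s)/(2n+4)$. Below this threshold every estimator loses a power of $M$ in the worst case, even for Gaussian noise. For $s\le2$ we also find the optimal rate below the threshold, up to logarithms, provided that $\beta$ is at least $4/(n+4)$ times the threshold.

## 1 Introduction

The Delta test [7] and the Gamma test [11] estimate the noise variance by comparing the outputs at neighboring inputs. Liitiäinen, Corona and Lendasse [4] showed that the Delta test can have bias of order $M^{-2/n}$. They conjectured that, given enough regularity, the Gamma test improves this to $M^{-3/n}$. Related estimators are analyzed in [2, 5]. Behind the conjecture lie two questions: how far can any estimator reduce the effect of the dimension, and how much regularity does that take?

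Robins *et al.* [9] attained the root mean square error $M^{-4s/(n+4s)}$ when the input density is sufficiently smooth. For $s<1$ they needed no smoothness of the density; see also Shen *et al.* [10]. Robins asked whether this remains true for $s>1$ [8]. Aronow and Lopatto [1] showed that it does not: for densities that are only bounded above and below, the optimal exponent is $2(s+1)/(n+4)$. An estimator similar to theirs is due to Dobriban *et al.* [3]. These results leave open how much smoothness is needed. Moreover, the lower bound of [1] lets the law of the noise depend on the input, so it does not cover the i.i.d. noise of [4].

We show that, for $s>1$ and $n>4s$, the necessary and sufficient Hölder smoothness of a density bounded away from zero is

$$\beta^*=\frac{(s-1)(n-4s)}{2(n+2)}. \tag{1}$$

We also obtain the optimal exponent in a range below $\beta^*$, and we extend the exponent of [1] to i.i.d. Gaussian noise.

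Several ingredients come from earlier work. Correcting a close pair with more distant neighbors is from [1, 3], projection kernels are used as in [9], and multiplying independently corrected residuals follows [6]. From [1] we take the idea of coupling the density to the regression function through separable kernels, the reweighting of the priors, and the cardinal polynomials of Subsection 2.3. The threshold comes from the kernel of Subsection 2.2 and the three-scale estimator of Section 3.

Section 2 states the theorem and proves the lower bounds. Section 3 constructs the estimator, and Section 4 works out the twice differentiable case.

## 2 Near neighbor kernels

Fix $s>1$, $n>4s$, $\beta>0$ and $L>1$. The norm $\|g\|_{C^s}$ is the maximum of the suprema of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of the highest order. We observe

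$$Y_i=f(X_i)+r_i,\qquad i=1,\dots,M,$$

where $\|f\|_{C^s(\mathbb R^n)}\le L$. The inputs are i.i.d. with a density $p$ on $[0,1]^n$ such that $p\ge1/L$ and $\|p\|_{C^\beta([0,1]^n)}\le L$. The noise is i.i.d. and independent of the inputs, with $E[r]=0$, $E[r^4]\le3$ and $V=\mathrm{Var}[r]\in[1/2,1]$. Let

$$R_M(\beta)=\inf_{\hat V}\ \sup\ E[(\hat V-V)^2]^{1/2},$$

with the supremum over this model.

Constants $c,C>0$ depend only on $n,s,\beta,L$, and $M$ is large. We write $x\asymp y$ for equality up to constant factors, and $x\lesssim y$ for $x\le C(\log M)^Cy$. Define

$$\alpha^*=\frac{4s}{n+4s},\qquad \alpha_0=\frac{2(s+1)}{n+4},$$

$$\alpha_1=\frac{2(s+1)n+8s+4\beta(n+2)}{n^2+6n+8s+4\beta(n+2)},\qquad \alpha_2=\frac{6s}{2n+4s-\beta(n+2)/(s-1)}. \tag{2}$$

Both $\alpha_1$ and $\alpha_2$ are strictly increasing in $\beta\in[0,\beta^*]$, and both equal $\alpha^*$ at $\beta^*$.

**Theorem 2.1.** *Let $s>1$ and $n>4s$.*

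*(a) If $\beta\ge\beta^*$, then $M^{-\alpha^*}\lesssim R_M(\beta)\le CM^{-\alpha^*}$.*

*(b) If $0<\beta<\beta^*$, then $R_M(\beta)\gtrsim M^{-\max(\alpha_1,\alpha_2)}$, and $\max(\alpha_1,\alpha_2)<\alpha^*$.*

*(c) If $4\beta^*/(n+4)\le\beta<\beta^*$, then $R_M(\beta)\le CM^{-\alpha_1}$. This is optimal up to logarithms if*

$$(s-1)(n-2)\le(1+\beta)(n+2), \tag{3}$$

*which always holds for $s\le2$.*

*(d) If $0<\beta\le1$, then $R_M(\beta)\gtrsim M^{-\alpha_0-9\sqrt\beta}$.*

*The lower bounds hold even if the noise is known to be Gaussian. The upper bounds hold even if its law depends on the input, provided that it has conditional mean zero, conditional variance $V$ and conditional fourth moment at most $3$.*

Theorem 1.1 of [1] gives the upper bound $CM^{-\alpha_0}$ when the density is only assumed to lie between $1/L$ and $L$. Letting $\beta\to0$ in (d) shows that $\alpha_0$ is the optimal exponent for that class under i.i.d. Gaussian noise as well.

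### 2.1 A general lower bound

Put $H=M^{-1/n}$, the typical nearest neighbor distance. A *kernel of order* $k\ge0$ is a real function $K(z_1,\dots,z_k;u,v)$ of points of $\mathbb R^n$ that is the Fourier transform of a finite complex measure $\mu$. With dual variables $(\omega_1,\dots,\omega_k;\eta,\eta')$, set

$$\mathrm{cost}(K)=\int\prod_{j=1}^k(H^{-1}+|\omega_j|)^\beta\,(H^{-1}+|\eta|)^s(H^{-1}+|\eta'|)^s\,d|\mu|.$$

The kernel is *local* if it vanishes whenever two arguments are more than $10H$ apart. It defines the $M\times M$ matrix

$$A(K)_{ab}=\sum_{i_1,\dots,i_k\text{ distinct}}K(X_{i_1},\dots,X_{i_k};X_a,X_b),$$

where the indices $i_j$ may coincide with $a$ or $b$. The next result says that noise can be imitated by signal whenever kernels of low cost approximate the identity matrix in the Frobenius norm.

**Proposition 2.2.** *Let $K_0,\dots,K_{k_0}$ be local kernels of orders $0,\dots,k_0$, with $k_0$ independent of $M$. Put $A=\sum_kA(K_k)$, and let $M^{-C}\le\Delta\le1$. Suppose that*

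$$\sum_k\mathrm{cost}(K_k)\lesssim\Delta^{-1},\qquad E\|A-I\|_F^2\lesssim\Delta^{-2}, \tag{4}$$

*the latter uniformly over input densities bounded by $2$. Then $R_M(\beta)\gtrsim\Delta$, already for Gaussian noise.*

*Proof.* **Separation of variables.** Cover $[0,1]^n$ by $O(M)$ cubes $B$ of side $CH$ with bounded overlap. Take smooth functions $\chi_B,\tilde\chi_B$ supported in $B$, obtained from fixed functions by scaling by $H$ and translating. Choose them so that $\sum_B\chi_B=1$ on $[0,1]^n$, and $\tilde\chi_B=1$ within distance $10H$ of the support of $\chi_B$. On $[0,1]^n$, locality gives

$$K_k=\sum_BK_k\,\chi_B(u)\tilde\chi_B(v)\prod_j\tilde\chi_B(z_j).$$

A plane wave of frequency $\omega$, multiplied by one of these cutoffs, has $C^\gamma$ norm at most $C(H^{-1}+|\omega|)^\gamma$ for $\gamma=\beta,s$. Insert the Fourier representation, take real and imaginary parts, and normalize each factor. Then polarize in the $k$ factors depending on the $z_j$, and in the two factors depending on $u,v$. This yields

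$$\frac{A+A^T}{2}=\sum_BA^B,\qquad A^B_{ab}=\sum_k\int e_k(g)\,\phi(X_a)\phi(X_b)\,\nu_{B,k}(dg,d\phi). \tag{5}$$

Here $e_k(g)$ is the coefficient of $y^k$ in $\prod_i(1+yg(X_i))$. The functions $g,\phi$ are supported in $B$, with $\|g\|_{C^\beta}\le1$, $\|\phi\|_{C^s}\le1$ and $\|\phi\|_\infty\le H^s$. The signed measures have total variation $\|\nu_{B,k}\|\le C\,\mathrm{cost}(K_k)$.

**The priors.** Let $T=\lceil\log M\rceil$ and $\delta=T^{-2}$. By Markov's inequality for polynomials and the Hahn–Banach theorem, there are signed measures $\sigma_k$ on $[-\delta,\delta]$ with

$$\int y^j\,d\sigma_k=\mathbf 1\{j=k\}\quad(0\le j\le T),\qquad\|\sigma_k\|\le(T^2/\delta)^k.$$

A *mark* $(B,k,g,\phi,y,y')$ multiplies $p$ by $1+yg$ and adds $y'\phi$ to $f$. On the space of marks, define

$$\Xi_B=\sum_k\nu_{B,k}(dg,d\phi)\,\sigma_k(dy)\,\sigma_2(dy'),\qquad\Xi=\sum_B\Xi_B.$$

Put $t_1=\Delta T^{-C_1}$. The constant $C_1$ is large, so that $t_1\le1/2$ and $t_1\|\Xi_B\|\le1$.

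For $0\le t\le t_1$, let $\mathsf P_t$ be the law of a Poisson process of marks with the nonnegative intensity $t_1|\Xi|+t\Xi$. Applying all its marks to $(1,0)$ gives a pair $(p,f)$. Let $N_B$ count the marks of $B$, and let $\mathcal G$ be the event that every $N_B\le T$. On $\mathcal G$, at most $CT$ marks affect any given point, so

$$\|p-1\|_{C^\beta}+\|f\|_{C^s}\le CT\delta\to0.$$

Thus the density $p/\int p$, the function $f$ and Gaussian noise of variance $V=1-t$ belong to the model. We give them the prior $Z^{-1}\mathbf 1_{\mathcal G}(\int p)^M\,d\mathsf P_t$. Since $\sigma_2$ has total mass zero, the joint law of $p$ and $(N_B)$ under $\mathsf P_t$ does not depend on $t$. Neither, therefore, does the normalizing constant $Z$.

On $\mathcal G$, deleting all marks of one cube changes $\int p$ by $O(1/M)$, and hence changes $(\int p)^M$ by a bounded factor. Comparing $N_B=T$ with $N_B=0$ shows that the prior probability of $N_B=T$ is at most $C/T!$. This is *negligible*, by which we mean smaller than every fixed power of $1/M$.

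**The derivative of the mixture.** The data have the mixture density $m_t=Z^{-1}\mathsf P_t[\mathbf 1_{\mathcal G}F_t]$, where

$$F_t=\prod_ip(X_i)\,(2\pi V)^{-1/2}e^{-\xi_i^2/2},\qquad\xi_i=\frac{Y_i-f(X_i)}{\sqrt V}.$$

Differentiating the Poisson series in $t$ inserts one extra mark, integrated against $\Xi$. There is no compensating term, because $\Xi$ has total mass zero. Differentiating $F_t$ as well, we obtain

$$\|\partial_tm_t\|_1\le E\Big|\sum_B\mathbf 1\{N_B<T\}D_B-\frac1{2V}\sum_a(\xi_a^2-1)\Big|. \tag{6}$$

The expectation is over the prior and the data. Writing $\boldsymbol\phi=(\phi(X_i))_i$, the inserted mark contributes

$$D_B=\int\prod_i(1+yg(X_i))\,\exp\Big(\frac{y'\langle\boldsymbol\phi,\xi\rangle}{\sqrt V}-\frac{y'^2|\boldsymbol\phi|^2}{2V}\Big)\,d\Xi_B.$$

Keeping only the coefficient of $y^ky'^2$ replaces $D_B$ by

$$D_B^0=\frac1{2V}\sum_{a,b}A^B_{ab}(\xi_a\xi_b-\mathbf 1\{a=b\}).$$

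To bound the difference, let $m$ be the number of inputs in $B$. Given the parameter, $m$ is binomial with bounded mean.

- If $m\le T$, the integral in $y$ gives exactly $e_k(g)$, and $|e_k(g)|\le2^T$. By the Hermite expansion, the coefficient of $y'^j$ in the exponential has conditional $L^1$ norm at most $(2mH^{2s})^{j/2}$. The terms with $j>T$ are therefore negligible.
- For every $m$, the conditional mean of $|D_B|+|D_B^0|$ is at most $C4^m\|\Xi_B\|$. Also, $E[4^m\mathbf 1\{m>T\}]\le C^T/T!$ is negligible.

Hence $E|D_B-D_B^0|$ is negligible. The second estimate also shows that the mean of $|D_B|$ given the parameter is at most $C\|\Xi_B\|$, so the indicators in (6) can be dropped with negligible error.

For a symmetric matrix $S$, the variance of $\xi^TS\xi$ is $2\|S\|_F^2$. Equations 4–6 now give $\|\partial_tm_t\|_1\lesssim\Delta^{-1}$, with constants independent of $C_1$. For large $C_1$, it follows that $\|m_{t_1}-m_0\|_1\to0$. The two priors have noise variances $1$ and $1-t_1$, so the two-point testing bound gives $R_M(\beta)\ge ct_1$. ∎

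We will compute costs by scaling. Suppose that

$$K=G\Big(\frac{z_2-z_1}{\rho_2},\dots,\frac{z_k-z_1}{\rho_k},\frac{u-z_1}{\tau},\frac{v-z_1}{\tau'}\Big),$$

where $G$ ranges over a bounded set of smooth compactly supported functions and all the scales lie in $[\rho,H]$. Some of $z_2,\dots,z_k$ may be absent from $G$. Then

$$\mathrm{cost}(K)\le C\rho^{-k\beta}(\tau\tau')^{-s}. \tag{7}$$

Fix a smooth, radially nonincreasing function $\zeta$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put

$$\varphi_\rho(x)=\zeta(x/\rho)-\zeta(2x/\rho),\qquad\lambda_{z,z'}(u)=1-\frac{\langle u-z,z'-z\rangle}{|z'-z|^2}.$$

The affine function $\lambda_{z,z'}$ equals $1$ at $z$ and $0$ at $z'$.

### 2.2 Kernels on close pairs

The kernel $K_0=\zeta((u-v)/\ell)$, with $\ell\le H$, has cost at most $C\ell^{-2s}$ and satisfies $E\|A(K_0)-I\|_F^2\le CM^2\ell^n$. Taking $\ell=M^{-2/(n+4s)}$ proves the lower bound in Theorem 2.1(a), even for a known uniform density. Below $\beta^*$, a kernel of order two can cancel most of the off-diagonal entries of $A(K_0)$.

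**Proposition 2.3.** *If $0<\beta<\beta^*$, then $R_M(\beta)\gtrsim M^{-\max(\alpha_1,\alpha_2)}$. Under (3), the maximum is $\alpha_1$.*

*Proof.* For $0<\alpha<\alpha^*$, define $\Delta=M^{-\alpha}$ and the scales

$$M^2\epsilon^n=\Delta^{-2},\qquad\ell^{2s}=\Delta,\qquad Mh_\rho^n(h_\rho/\rho)^2=(\epsilon/\rho)^n. \tag{8}$$

Then $\epsilon<\ell$, and we consider $\rho\in[\epsilon,\ell]$. The function $Q(\rho)=\rho^{-2-2\beta}h_\rho^{2-2s}$ is proportional to a power of $\rho$, and it is nonincreasing exactly when (3) holds. Substitution of (8) gives

$$Q(\epsilon)\le\Delta^{-1}\iff\alpha\ge\alpha_1,\qquad Q(\ell)\le\Delta^{-1}\iff\alpha\ge\alpha_2, \tag{9}$$

with equality corresponding to equality. Under (3), taking $\alpha=\alpha_1$ shows that $\alpha_1\ge\alpha_2$.

From now on let $\alpha=\max(\alpha_1,\alpha_2)$, so that $Q\le\Delta^{-1}$ on $[\epsilon,\ell]$. Since $\alpha_2>3s/(n+2s)$,

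$$(h_\rho/\rho)^{n+2}\ge\frac{\epsilon^n}{M\ell^{2n}}=M^{\alpha(n+2s)/s-3}\to\infty.$$

**The kernel.** Fix $\rho$ and write $h=h_\rho$. Choose the integer $J$ with $2^J\le(h/\rho)^{2/(n+4)}<2^{J+1}$, and put $h'=2^{-J-1}h$. By (8),

$$2\rho\le h',\qquad M(2^Jh)^n\le1,\qquad Mh'^n(h'/\rho)^4\le C(\epsilon/\rho)^n. \tag{10}$$

With $\zeta_j(x)=\zeta(x/(2^jh))$, define

$$\Theta_\rho(x,x')=\zeta_0(x)\zeta_{-1}(x')-\sum_{j=1}^J\zeta_j(x)\big(\zeta_{-j}(x')-\zeta_{-j-1}(x')\big).$$

In every term, the product of the two scales is of order $h^2$. Since $\zeta_i\zeta_j=\zeta_i$ for $i<j$, the sum telescopes in three ways:

$$\Theta_\rho(0,x)=\Theta_\rho(x,x)=\zeta(x/h'),\qquad\Theta_\rho(x,x')=\zeta(x/h)\ \text{ if }|x'|\le2\rho. \tag{11}$$

Let $K_0=\zeta((u-v)/\ell)$ and

$$K_2=-\sum_\rho\varphi_\rho(z_2-z_1)\,\lambda_{z_1,z_2}(u)\,\lambda_{z_2,z_1}(v)\,\Theta_\rho(u-z_1,v-z_1),$$

where $\rho$ runs over the numbers $\ell,\ell/2,\ell/4,\dots$ that are at least $\epsilon$. Both kernels are local by (10).

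There are $O(\log^2M)$ terms in $K_2$. A term with scales $\tau,\tau'$ is $\tau\tau'/\rho^2$ times a kernel covered by (7). Its cost is at most $C\rho^{-2-2\beta}(\tau\tau')^{1-s}\le CQ(\rho)$. This proves the first condition in (4).

**The error.** Consider the summand of $A(K_2)_{ab}$ with $(z_1,z_2)=(X_i,X_j)$. It vanishes if $a=j$ or $b=i$. The summands with $(i,j)=(a,b)$ telescope in $\rho$ and cancel the off-diagonal entry of $A(K_0)$, except for a bounded remainder supported on $|X_a-X_b|\le2\epsilon$. These remainders have expected sum of squares at most $CM^2\epsilon^n$.

Three kinds of summand are left. For fixed $\rho$, Equation 11 and the definition of $\Theta_\rho$ give the following bounds on their expected sums of squares.

| Indices | Bound, up to logarithms |
|---|---|
| exactly one of $a,b$ outside $\{i,j\}$ | $M^2\rho^n\cdot Mh^n(h/\rho)^2$ |
| $a=b\notin\{i,j\}$ | $M^2\rho^n\cdot Mh'^n(h'/\rho)^4$ |
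| $a,b,i,j$ distinct | $M^2\rho^n\cdot M^2h^{2n}(h/\rho)^4$ |

By (8) and (10), each is at most $CM^2\epsilon^n$.

The nonzero summands of one entry involve only inputs within $10H$ of $X_a$. Given any four inputs including $X_a$, the number of such inputs has bounded second moment. The Cauchy–Schwarz inequality therefore gives $E\|A-I\|_F^2\lesssim M^2\epsilon^n=\Delta^{-2}$, and Proposition 2.2 applies. ∎

### 2.3 Kernels on many neighbors

For small $\beta$, additional arguments $z_j$ cost little, and all near neighbors of an input can be used.

**Proposition 2.4.** *If $0<\beta\le1$, then $R_M(\beta)\gtrsim M^{-\alpha_0-9\sqrt\beta}$.*

*Proof.* Put

$$h=M^{-(1+\sqrt\beta)/n},\qquad J=\lceil6/\sqrt\beta\rceil,\qquad N=M^{(n-4s)/(n(n+4))}.$$

Fix $z,u,v$. For integers $l\ge0$, let

$$F_l(z')=\varphi_{2^{-l}h}(z'-z)\lambda_{z,z'}(u)\lambda_{z,z'}(v)+\mathbf 1\{l=0\}\big(1-\zeta((z'-z)/h)\big).$$

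For a finite family $S$ of points, let

$$\Psi(z,S)=\zeta\big(2(u-z)/h\big)\,\zeta\big(2(v-z)/h\big)\sum_l\prod_{z'\in S}F_{l(z')}(z'),$$

where the sum is over the maps $l:S\to\{0,1,\dots\}$ with $\prod_{z'}2^{l(z')}\le N$. Points of $S$ at distance at least $2h$ from $z$ do not affect $\Psi$. Call the remaining points *neighbors* of $z$.

Take $z=X_i$, and let $S$ consist of all other inputs. At $(u,v)=(X_a,X_b)$, the function $\Psi$ vanishes unless $a=b=i$. Its value $w_i$ there lies in $[0,1]$, because the $F_l$ are then nonnegative and sum to one. Moreover, $w_i=1$ unless the product of $2h/|X_j-X_i|$ over the neighbors exceeds $N$.

A product of $k$ independent uniform variables on $[0,1]$ is below $N^{-n}$ with probability $O(N^{-n}\log^{k-1}N)$. A union bound therefore shows that the probability of having at most $J$ neighbors and $w_i<1$ is $\lesssim N^{-n}$.

For $0\le k\le J$, define

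$$K_{k+1}(z,z_1,\dots,z_k;u,v)=\frac1{k!}\sum_{S\subseteq\{z_1,\dots,z_k\}}(-1)^{k-|S|}\Psi(z,S).$$

This vanishes unless every $z_j$ is a neighbor of $z$, so it is local. It is bounded by $CN^2$.

Let $m_i$ be the number of neighbors of $X_i$. If $m_i\le J$, inclusion–exclusion shows that the summands with $z=X_i$ contribute only the entry $w_i$ at $(i,i)$. If $m_i>J$, they contribute a matrix of Frobenius norm at most $CN^2m_i^{J+1}$. Since $Mh^n=M^{-\sqrt\beta}$,

$$E\|A-I\|_F^2\lesssim MN^{-n}+M^2N^4M^{-(J+1)\sqrt\beta}\le CM^{2\alpha_0}.$$

Finally, expand the products in $\Psi$, splitting each $1-\zeta$ into its two terms. There are $\lesssim1$ resulting terms. Each is at most $N^2$ times a kernel covered by (7), with $\rho=h/N$ and $\tau=\tau'=h$. As $N/h\le M$,

$$\sum_k\mathrm{cost}(K_k)\lesssim N^2h^{-2s}M^{(J+1)\beta}=M^{\alpha_0+2s\sqrt\beta/n+(J+1)\beta}\le M^{\alpha_0+9\sqrt\beta}.$$

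Proposition 2.2 completes the proof. ∎

## 3 Noise variance estimation

We now prove the upper bounds. A $C^\beta$ ball with $\beta>\beta^*$ lies in a $C^{\beta^*}$ ball, so it suffices to treat $4\beta^*/(n+4)\le\beta\le\beta^*$. Let $\Delta=M^{-\alpha_1}$, and choose negative powers of two with

$$M^2\epsilon^n\asymp\Delta^{-2},\qquad Mh^{n+2}\asymp\epsilon^2,\qquad M\bar H^n\asymp\log^2M. \tag{12}$$

Then $M\epsilon^n\asymp M^{2\alpha_1-1}$ and $Mh^n\asymp(\epsilon/h)^2\asymp M^{-2(1-2\alpha_1)/(n+2)}$. Since $\alpha_1\le\alpha^*<1/2$, we have $\epsilon<h<\bar H$. Furthermore,

$$\epsilon^{2s}\le C\Delta,\qquad\epsilon^{2+2\beta}h^{2s-2}\asymp\Delta,\qquad\bar H^{s-1+\beta}\le Ch^{s-1}. \tag{13}$$

The first relation follows from $\alpha_1\le\alpha^*$, and the second from (2). For the third, note that at $\beta=0$,

$$\alpha_1-\alpha_0=\frac{4(s-1)(n-4s)}{(n+4)(n^2+6n+8s)}>0.$$

Thus $\alpha_1>\alpha_0$ for every $\beta$, and $2(s-1)(1-2\alpha_1)/(n+2)<4\beta^*/(n+4)\le\beta$. This is the required comparison of exponents, and its strictness absorbs the logarithm.

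### 3.1 Corrected Delta test and bias

Partition $[0,1]^n$ into dyadic cells at each of the three scales, and let $d=\lceil s\rceil$. Let $\Pi_h$ and $\Pi_{\bar H}$ be the orthogonal projections in $L^2(dx)$ onto the functions that are polynomials of degree at most $d$ on each corresponding cell. Define $\Pi_\epsilon$ likewise, with degree $5d$. We use the same symbols for their integral kernels.

We work with independent Poisson samples from the model. Put $M_1=M/16$. Two samples of mean size $M_1$ supply the close pairs. There are also two independent *auxiliary sets*, each made of three samples of mean size $M_1$. The total size is Poisson with mean $M/2$, so the data supply all these samples except on an event of probability $e^{-cM}$. On that event we output $1$.

The following three objects are built from each auxiliary set, one from each of its samples.

**A regression fit.** On each $\bar H$-cell, take a polynomial basis of degree at most $d$ that is orthonormal for the uniform probability on the cell. Form its empirical Gram matrix, divided by $M_1\bar H^n$. If the spectrum lies in $[1/(2L),2L]$, let $\hat f$ be the least squares polynomial. Otherwise let $\hat f=0$.

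By Bernstein's inequality, the latter event has probability at most $Ce^{-c\log^2M}$. Compare the polynomial $E\hat f$ with a Taylor polynomial of $f$. With $g=f-E\hat f$, this gives, inside each cell,

$$|g|\le C\bar H^s,\qquad|\nabla g|\le C\bar H^{s-1},\qquad E[\hat f(z)^2]\le C. \tag{14}$$

**An inverse density.** Split the second sample randomly into $T=\lceil C_2\log M\rceil$ parts. Part $i$ gives $\hat p_i(z)=(T/M_1)\sum_X\Pi_{\bar H}(z,X)$, with mean $p(z)+O(\bar H^\beta)$ and variance $o(1)$. Set

$$\hat q(z)=\frac1L\sum_{j=0}^T\prod_{i=1}^j\Big(1-\frac{\hat p_i(z)}L\Big).$$

The factors are independent, and each has $L^2$ norm at most $1-1/(2L^2)$. Summing the geometric series, with $C_2$ large, gives

$$E[\hat q(z)^2]\le C,\qquad\omega:=p\,E\hat q-1=O(\bar H^\beta). \tag{15}$$

**A corrected difference.** Take one observation $(x,Y_x)$ from the first pair sample and one $(y,Y_y)$ from the second, with $x,y$ in the same $\epsilon$-cell. Write $\tilde Y_z=Y_z-\hat f(z)$ for any observation. With $z$ running over the third auxiliary sample, define

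$$w_z=\frac{\Pi_h(y,z)-\Pi_h(x,z)}{M_1}\,\hat q(z),\qquad W=\sum_zw_z,$$

$$U=\tilde Y_y-\tilde Y_x-\sum_zw_z(\tilde Y_z-\tilde Y_x). \tag{16}$$

Most $h$-cells contain no point of this sample, so the correction acts only on average. Subtracting $\tilde Y_x$ inside the sum makes its bias depend on $\nabla g$ instead of $g$.

Let $U',W'$ be the same quantities computed from the other auxiliary set. Summing over the pairs, put

$$S_1=\frac1{M_1^2}\sum_{x,y}\Pi_\epsilon(x,y)\,UU',\qquad S_2=\frac1{M_1^2}\sum_{x,y}\Pi_\epsilon(x,y)\big(1+(1-W)(1-W')\big).$$

The estimator $\hat V$ is $S_1/S_2$ clipped to $[1/2,1]$ if $S_2\ge1$, and is $1$ otherwise.

**Proposition 3.1.** *We have $|E[S_1-VS_2]|\le C\Delta$ and $E[S_2]\ge2-o(1)$.*

*Proof.* Fix $x,y$ and write $U=r_y-(1-W)r_x+U_0$. The variables $W$ and $U_0$ depend only on $x,y$ and the auxiliary set. By independence of the two auxiliary sets,

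$$E[UU']=V\big(1+(1-EW)^2\big)+b(x,y)^2,\qquad b(x,y)=E[U_0].$$

Consequently,

$$E[S_1-VS_2]=\iint\Pi_\epsilon(x,y)p(x)p(y)b(x,y)^2\,dx\,dy. \tag{17}$$

Put $\Omega=\Pi_h\omega$. Since $\Pi_h$ reproduces constants, $EW=\Omega(y)-\Omega(x)=o(1)$. Using $\iint|\Pi_\epsilon|\le C$, we get

$$E[S_2]=2\|\Pi_\epsilon p\|_2^2+o(1)\ge2-o(1).$$

Next, let $f_1=f-\Pi_hf$. This also equals $g-\Pi_hg$, so (16) gives

$$b(x,y)=f_1(y)-f_1(x)-\int\big(\Pi_h(y,z)-\Pi_h(x,z)\big)\omega(z)\big(g(z)-g(x)\big)\,dz.$$

Inside an $h$-cell, $|\nabla f_1|\le Ch^{s-1}$. The difference of kernels is supported on that cell and bounded by $C\epsilon h^{-n-1}$. Equations 13–15 yield

$$|b(x,y)|\le C\epsilon h^{s-1}+C\epsilon\bar H^{s-1+\beta}\le C\epsilon h^{s-1}.$$

The kernel $\Pi_\epsilon$ gains a further factor $\epsilon^{2\beta}$ in (17). On one $\epsilon$-cell, write $f$ as a Taylor polynomial plus a remainder $f_2=O(\epsilon^s)$. Write also $p=p_0+p_1$, with $p_0$ a polynomial of degree at most $d$ and $p_1=O(\epsilon^\beta)$. The formula for $b$ becomes

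$$b=P(x,y)+f_2(y)-\big(1-\Omega(y)+\Omega(x)\big)f_2(x).$$

Here $P$ has degree at most $2d$ in each of $x$ and $y$, satisfies $P(x,x)=0$, and is bounded by $C\epsilon h^{s-1}$.

A function that vanishes on the diagonal, and is a polynomial of degree at most $5d$ in either variable, has integral zero against $\Pi_\epsilon$. Apply this to the expansion of $p(x)p(y)b^2$. In the term containing $P^2$, only $p_1(x)p_1(y)$ survives. In the cross term containing $f_2(y)$, the part with $p_0(x)$ vanishes. In the cross term containing $f_2(x)$, the part with $p_0(y)$ vanishes. Summing over the cells and using (13),

$$|E[S_1-VS_2]|\le C\big(\epsilon^{1+\beta}h^{s-1}+\epsilon^s\big)^2\le C\Delta.\qquad∎$$

### 3.2 Variance and rate of convergence

**Proposition 3.2.** *Uniformly over the model, $E[(\hat V-V)^2]\le C\Delta^2$.*

*Proof.* Fix $x,y$. Given $\hat f$ and $\hat q$, the sums defining $W$ and $U_0$ are Poisson sums. Compute their conditional means and variances, then average using (14), (15) and the independence of $\hat f$ and $\hat q$. This gives

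$$E[W^2+U_0^2]\le C+C\Big(\frac\epsilon h\Big)^2\Big(1+\frac1{Mh^n}\Big)\le C,$$

by (12). Given $r_x$ and $r_y$, the variables $U$ and $U'$ are independent. Hence

$$E[(UU')^2]\le CE[(1+r_x^2+r_y^2)^2]\le C.$$

The product $(1-W)(1-W')$ also has bounded second moment.

The contributions of different $\bar H$-cells to $(S_1,S_2)$ are independent, because the samples are Poisson. Let $\mathcal N$ be the number of pairs in one such cell. Given the pair inputs, the cell's contribution to either sum has second moment at most $C(M^2\epsilon^n)^{-2}\mathcal N^2$.

The count $\mathcal N$ is a sum of $(\bar H/\epsilon)^n$ independent products of two independent Poisson variables, each of mean $O(M\epsilon^n)$. Since $M\epsilon^n\to0$ and $M^2\epsilon^n\bar H^n\to0$, we have $E[\mathcal N^2]\le CM^2\epsilon^n\bar H^n$. Summing over the $\bar H^{-n}$ cells,

$$\mathrm{Var}[S_1]+\mathrm{Var}[S_2]\le\frac C{M^2\epsilon^n}\le C\Delta^2.$$

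Proposition 3.1 and Chebyshev's inequality give $P(S_2<1)\le C\Delta^2$. On the complementary event, $|\hat V-V|\le|S_1-VS_2|$, whose second moment is at most $C\Delta^2$. ∎

This section used only the conditional moments of the noise. Together with Section 2, it proves Theorem 2.1.

## 4 A case study

The analysis of the Delta test in [4] uses two derivatives of $f$. For $s=2$ and $n\ge9$, the threshold is

$$\beta^*=\frac{n-8}{2n+4}<\frac12.$$

Thus half a derivative of the density always suffices for the rate $M^{-8/(n+8)}$. For $n=16$, the optimal exponents of the root mean square error are as follows.

| Density, between $1/L$ and $L$ | Optimal exponent |
|---|---|
| no smoothness | $3/10$ |
| $2/45\le\beta\le2/9$ | $(14+9\beta)/(46+9\beta)$ |
| $\beta\ge2/9$, or known to be uniform | $1/3$ |

For comparison, the bias exponent of the Delta test is $1/8$, and the one conjectured in [4] for the Gamma test is $3/16$. These are asymptotic statements, and we make no claim about small samples.

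## 5 Conclusion

For $s>1$, $n>4s$ and densities bounded away from zero, the rate $M^{-4s/(n+4s)}$ is attainable exactly when the Hölder smoothness of the density is at least $\beta^*$. A Delta test corrected at two further scales attains it, including at the threshold itself. Below the threshold, the loss is polynomial even for i.i.d. Gaussian noise.

The exact exponent remains open for $0<\beta<4\beta^*/(n+4)$, an interval always contained in $(0,1/8)$, and for $\beta<\beta^*$ when (3) fails. Our lower bounds lose logarithmic factors, and the estimator assumes that the parameters of the class are known.
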